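# Computing an element in the pre-kernel: a classification of the classes of games closed under sums

Claude

*Autonomous unpublished manuscript*

**Abstract** Faigle, Kern and Kuipers showed that an element in the pre-kernel of a game can be computed efficiently whenever minimum excesses can. We determine to what extent this assumption is necessary, for every class of cost games that is closed under sums. Unless P = NP, such a class admits an efficient algorithm if and only if it lies in one of four classes: the submodular games, the PS games, the games whose core contains the vector of stand-alone costs, and the games whose core contains the vector of marginal costs. In the last three a closed formula suffices. For every fixed game outside the four classes, it is NP-hard to find any pre-kernel element of a sum of copies of that game. We also prove that it is NP-hard to find any kernel element of a minimum spanning tree game.

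**Keywords** Kernel · Lexicographic kernel · Computational complexity · Dichotomy

**AMS Classification** 91A12 · 90C27 · 68Q17

## 1 Introduction

The *kernel* of Davis and Maschler (1965) consists of the allocations at which the claims of any two players against each other are in balance. Faigle et al. (2001, 2006) proved that such an allocation, and even one in the *lexicographic kernel* (cf. Yarom 1981), can be found efficiently if minimum excesses can be evaluated efficiently. In the second paper they suggest that little is to be expected without this assumption, and they name minimum spanning tree games as an example.

An unqualified converse is false, however, unless P = NP. In the graph games of Deng and Papadimitriou (1994), minimum excesses are NP-hard, but the Shapley value is easy to compute and lies in the pre-kernel. Kar et al. (2009) showed that the Shapley value is the pre-nucleolus in the larger class of *PS games*. This raises the question of which other exceptions exist.

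The closest hardness results do not answer it. Greco et al. (2011) treat the problem of *testing* kernel membership. For spanning tree games, Faigle et al. (1998, 2000) treat the nucleolus and the least core. The pre-kernel need not be convex and may extend beyond the least core. Since an algorithm may return any of its points, a hardness proof has to control all of them.

We answer the question for all classes that are *closed under sums*, that is, in which players may take part in several games at once and add up their costs (cf. Conitzer and Sandholm 2004). If P ≠ NP, there are exactly four maximal tractable classes of this kind (Theorem 4.1). Three of them are solved by a formula. Outside these three, the assumption of Faigle et al. is necessary as well as sufficient (Corollary 4.2). Spanning tree games are treated separately in Theorem 5.1, which confirms the expectation quoted above.

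The corresponding classification for minimum excesses follows from the theory of valued constraints, where submodularity is the only tractable case (Cohen et al. 2006). We borrow from there the encoding of independent sets by a non-submodular function. The main work here is to force the payoffs at *every* pre-kernel point with nothing but copies of one arbitrary game. In particular, we do not assume that players can be removed or merged.

## 2 Basic definitions

A *game* $(N,c)$ assigns a rational cost $c(S)$ to each $S\subseteq N$, with $c(\emptyset)=0$. We write $\Delta_i c(S)=c(S\cup i)-c(S)$ for $i\notin S$, and $x(S)=\sum_{i\in S}x_i$. An *allocation* is a vector $x$ with $x(N)=c(N)$. Its *excesses* and *surpluses* are

$$e(S,x)=c(S)-x(S),\qquad s_{ij}(x)=\min\{e(S,x)\mid i\in S,\ j\notin S\}.$$

The *core* consists of the allocations without negative excess. The *pre-kernel* $\mathcal K(c)$ consists of the allocations with $s_{ij}(x)=s_{ji}(x)$ for all $i\ne j$. It satisfies $\mathcal K(\lambda c+a)=\lambda\mathcal K(c)+a$ for $\lambda>0$ and additive $a$.

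Lexicographic maximization of the non-decreasingly ordered excesses defines the *pre-nucleolus*, a single point. The same maximization for the surpluses defines the *lexicographic pre-kernel*, a nonempty polytope. Both lie in $\mathcal K(c)$, and in the core if that is nonempty (see Faigle et al. 2006).

We use two theorems of Maschler et al. (1972). If $c$ is submodular, then $\mathcal K(c)$ is a single point. If $c$ is subadditive, then $\mathcal K(c)$ equals the kernel, its individually rational variant.

The four classes are the following.

- $\mathcal C_1$: the submodular games.
- $\mathcal C_2$: the PS games, in which $\Delta_i c(S)+\Delta_i c(N\setminus(S\cup i))$ depends only on $i$.
- $\mathcal C_3$: the games whose core contains $(c(\{i\}))_{i\in N}$.
- $\mathcal C_4$: the games whose core contains $(c(N)-c(N\setminus i))_{i\in N}$.

**Proposition 2.1** *In $\mathcal C_2$, $\mathcal C_3$ and $\mathcal C_4$, the pre-nucleolus lies in the lexicographic pre-kernel, and its $i$-th component is, respectively,*

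$$\tfrac12\big(c(\{i\})+c(N)-c(N\setminus i)\big),\qquad c(\{i\}),\qquad c(N)-c(N\setminus i).$$

*Proof* In $\mathcal C_3$ and $\mathcal C_4$ the given vector is the only core element. In $\mathcal C_2$ the given vector $\psi$ satisfies $c(S)-c(N\setminus S)+c(N)=2\psi(S)$. Hence $e(S,2\psi-x)=e(N\setminus S,x)$ for each allocation $x$. Both solution sets are thus symmetric about $\psi$. Being convex and nonempty, they contain $\psi$. □

A coalition is *critical* at $x$ if it minimizes $e(\cdot,x)$ over all subsets of $N$, including $\emptyset$ and $N$. We record some standard facts.

**Lemma 2.2** *Let $x\in\mathcal K(c)$.*

1. *Each player is inside some critical coalition and outside another.*
2. *$\min_S\Delta_i c(S)\le x_i\le\max_S\Delta_i c(S)$.*
3. *If exchanging $i$ and $j$ changes no cost by more than $d$, then $|x_i-x_j|\le d$.*
4. *If $\mathcal K(c)=\{0\}$, then the pre-kernel of every real-valued game sufficiently close to $c$ lies in any prescribed neighborhood of $0$.*

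*Proof* For (1), either $\emptyset$ and $N$ are critical, or some other coalition is. In the second case, that coalition separates the given player $i$ from some $j$, and $s_{ij}=s_{ji}$ supplies a critical coalition that separates them the other way. Part (2) follows from (1). For (3), exchange the players in a coalition attaining $s_{ij}$. This gives $s_{ji}\le s_{ij}+d+x_i-x_j$, and we may interchange $i$ and $j$. Part (4) follows from (2), compactness and the continuity of the surpluses. □

## 3 The computational model

As in Faigle et al. (2006), a game is presented by its player set, a cost oracle and a bound on the encoding length of the costs. An algorithm is *efficient* if its number of bit operations and oracle calls is polynomial in $|N|$, this bound and the size of any further input. Their assumption on a class $\mathcal C$ is:

> (CCM) Given a game in $\mathcal C$ and an allocation $x$, the number $\min_{\emptyset\ne S\ne N}e(S,x)$ is efficiently computable.

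Their Theorem 4.1 states that (CCM) yields an efficient algorithm for finding an element in the lexicographic pre-kernel. Submodular games satisfy (CCM) (Schrijver 2000).

The *sum* of $(N_1,c_1)$ and $(N_2,c_2)$ is the game $c_1(S\cap N_1)+c_2(S\cap N_2)$ on $N_1\cup N_2$. The two player sets may overlap. A class is *closed under sums* if it is closed under this operation and under renaming of players. Each of $\mathcal C_1,\dots,\mathcal C_4$ has this property.

The players of a fixed game $(R,g)$ will be called *roles*. A *copy* of $g$ is obtained by giving the roles to distinct players. Our hard instances are explicit lists of copies, so their cost oracles run in polynomial time. An efficient algorithm for them would therefore imply P = NP.

## 4 The pre-kernel of a sum of games

Our main result is the following.

**Theorem 4.1** *Let $\mathcal C$ be closed under sums.*

1. *If $\mathcal C$ is contained in one of $\mathcal C_1,\dots,\mathcal C_4$, then the pre-nucleolus is efficiently computable in $\mathcal C$ and lies in the lexicographic pre-kernel.*
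2. *Otherwise $\mathcal C$ contains a game $g\notin\mathcal C_1\cup\dots\cup\mathcal C_4$. For every such $g$, it is NP-hard to find an element in the pre-kernel of a given sum of copies of $g$.*

Together with the results quoted in Sect. 3, this gives the converse we are after.

**Corollary 4.2** *Assume P ≠ NP. Let $\mathcal C$ be closed under sums and contained in none of $\mathcal C_2,\mathcal C_3,\mathcal C_4$. Then the following are equivalent: a pre-kernel element is efficiently computable; a lexicographic pre-kernel element is; the pre-nucleolus is; (CCM) holds; all games in $\mathcal C$ are submodular.*

**Remark** Consider the three-player game with cost $\alpha$ for singletons, $1$ for pairs and $0$ for the grand coalition. Sums of its copies are tractable for $\alpha=0$ and for $\frac12\le\alpha\le2$. They are NP-hard for every other rational $\alpha$. For classes of subadditive games, the classification applies equally to the kernel.

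Part 1 of the theorem follows from Proposition 2.1 and the results quoted for submodular games. For part 2, choose a game in each $\mathcal C\setminus\mathcal C_i$. The sum of these four games on disjoint player sets lies in none of the $\mathcal C_i$.

From now on we fix a game $(R,g)$ outside the four classes, and put $r=|R|$. After subtracting an additive game, we have $g(R)=0$. A *$g$-game* is a nonnegative rational combination of copies of $g$, plus an additive game.

### 4.1 Reading a minimum from balanced surpluses

The first lemma describes a situation in which balance conditions determine the payoffs of many players. Consider a function

$$\Phi(v,u,S)=m_{vu}+f_{vu}(S)+a_{vu}(S)-\pi(S)\qquad(v,u\in\{0,1\},\ S\subseteq N),\tag{1}$$

with numbers $m_{vu}$, set functions $f_{vu}$ and vectors $a_{vu},\pi\in\mathbb R^N$. Assume that, for some numbers $b,W,C$ with $2b<W\le C$,

$$\begin{gathered}|\Delta_i f_{vu}(S)|\le b,\qquad |f_{vu}(S)+a_{vu}(S)|\le C,\\ a_{00}=W\mathbf 1,\qquad a_{11}=-W\mathbf 1,\qquad m_{10}+m_{01}-m_{00}-m_{11}\ge8C.\end{gathered}\tag{2}$$

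Put $\psi_i=\frac12\big(\Delta_i f_{00}(\emptyset)+\Delta_i f_{11}(N\setminus i)\big)$.

**Lemma 4.3** *Suppose that (2) holds and that*

$$\text{(a)}\ \min_{v=1}\Phi=\min_{v=0}\Phi,\qquad \text{(b)}\ \min_{v=1,u=0}\Phi=\min_{v=0,u=1}\Phi,\qquad \text{(c)}\ \min_{v=1,\,i\notin S}\Phi=\min_{v=0,\,i\in S}\Phi\quad(i\in N).$$

*Then $\pi=\psi$. Moreover, $\Phi$ is minimal at $(0,0,\emptyset)$ and $(1,1,N)$, and every other value exceeds the minimum by at least $W-2b$.*

*Proof* Let $e_{vu}=\min_S\Phi(v,u,S)$. This number is within $C$ of $m_{vu}-\max_S\pi(S)$. Hence (2) and (b) give

$$e_{10}=e_{01}\ge\tfrac12(e_{00}+e_{11})+2C.$$

By (a), it follows that $e_{00}=e_{11}=:e$.

Let $e+\delta_i$ be the common value in (c), and suppose that $\pi_i\ge0$. Adding $i$ to a minimizer for $v=u=0$ shows that

$$\delta_i\le\max\{0,W-\pi_i+b\}<2C.$$

So both minima in (c) are attained with $u=v$. Adding $i$ to the minimizer on the left of (c) shows that $\delta_i\ge W+\pi_i-b>0$. Therefore $\pi_i\le b$. The case $\pi_i\le0$ is symmetric, and so $|\pi_i|\le b$ for all $i$.

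Adding any player to $S$ now raises $\Phi(0,0,S)$ and lowers $\Phi(1,1,S)$ by at least $W-2b$. This proves the second assertion. It also turns (c) into

$$W+\pi_i-\Delta_i f_{11}(N\setminus i)=W-\pi_i+\Delta_i f_{00}(\emptyset),$$

which says that $\pi_i=\psi_i$. □

Once $\pi$ is known, (b) equates the values of two minimization problems. We shall make one of them NP-hard and the other trivial. The difficulty is that $u$ and $v$ must each fill several roles of one copy of $g$. They will therefore be blocks of players, which have to act as units at every pre-kernel point.

### 4.2 Frames

Let $H$ be partitioned into $k$ *blocks* of equal size $\ell\ge r$. A game $(H,q)$ is *block-symmetric* if $q(H)=0$ and $q$ is invariant under all permutations that map blocks to blocks. By Lemma 2.2(3), each $x\in\mathcal K(q)$ is constant on every block. The *totals* $x(A)$ of the blocks sum to zero.

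For a coalition $T$, we write $y_A=|T\cap A|/\ell$ and $\rho=|T|/|H|$. We say that $T$ *splits* $A$ if $0<y_A<1$.

A *frame* is a block-symmetric $g$-game $q$ such that $\mathcal K(q)=\{0\}$ and every minimizer of $q$ is a union of blocks. It is *proper* if $k\ge6$, $\min q<0$, and every minimizer consists of at least $2$ and at most $k-2$ blocks.

**Lemma 4.4** *Let $q$ be block-symmetric and negative on some union of blocks. If $0\ne x\in\mathcal K(q)$, then some critical coalition splits both a block of maximal total and a block of minimal total.*

*Proof* For every $m$, the $m$ largest totals have a nonnegative sum. So the minimum excess is negative, and there is a critical $T\ne\emptyset,H$. Let $A$ and $B$ be blocks of maximal and minimal total. Permute the blocks so that the densities are ordered like the totals, with $y_A$ largest and $y_B$ smallest. This keeps $T$ critical.

Choose $i\in T\cap A$ and $j\in B\setminus T$. Since $s_{ji}=s_{ij}$, some critical coalition has $y_B>0$ and $y_A<1$. It also has $y_A\ge y_B$, for otherwise exchanging $A$ and $B$ would lower its excess. □

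For $k\ge r$, let $p_k(m)$ be the cost of an $m$-set in the average of all copies of $g$ on $k$ players.

**Proposition 4.5** *Either there is an $\ell\ge r$ with $p_\ell(m)>0$ for all $0<m<\ell$, or there is a proper frame.*

*Proof* Let $P(\rho)$ be the expected value of $g$ when each role is present independently with probability $\rho$. Then

$$P(\rho)=\sum_m\binom km\rho^m(1-\rho)^{k-m}p_k(m),\tag{3}$$

$$p_{k+1}(m)=\frac m{k+1}\,p_k(m-1)+\Big(1-\frac m{k+1}\Big)p_k(m).\tag{4}$$

Moreover, $p_k(m)$ is a polynomial in $m/k$ of degree at most $r$, whose coefficients differ from those of $P$ by $O(1/k)$.

We also regard $g$ as a multilinear polynomial in the indicators $z_i$ of its players. Its degree $D$ is at least $3$, because games of degree at most $2$ are PS games. Choose a monomial of degree $D$. Give its $i$-th role to either $a_i$ or $b_i$, and give the other roles to fixed further players. The alternating sum of these $2^D$ copies is a nonzero multiple of

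$$\prod_{i=1}^D(z_{a_i}-z_{b_i}).\tag{5}$$

We distinguish four cases.

**Case 1:** $\mu_k:=\min_m p_k(m)<0$ for all $k\ge r$.

By (4), the sequence $\mu_k$ is non-decreasing. It converges to $\min_{[0,1]}P$. It stays strictly below this limit, by (3) and $p_k(0)=p_k(k)=0$. Thus $\mu_{k+1}>\mu_k$ for infinitely many $k$. For such a $k$, (4) shows that $p_k$ has no two consecutive minimizers.

For large $k$, the number $1$ is not a minimizer. Indeed, $p_k(1)=P'(0)/k$, and if this is negative, it tends to $0>\min P$. The same holds for $k-1$. Fix $k\ge6$ with all these properties.

Take $k$ blocks of size $r$. Let $q$ be the average of the games $p_k$ on all sets that contain one player from each block. For $x\in\mathcal K(q)$, the excess of $T$ is the expected excess of a random union of blocks that contains each $A$ independently with probability $y_A$. If $T$ is critical, then so is every union of positive probability.

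Suppose that a critical $T$ splits $A$ and $B$. Then some critical union contains $A$ but not $B$, and another contains $B$ but not $A$. Exchanging the two blocks gives $x(A)=x(B)$. By Lemma 4.4, $\mathcal K(q)=\{0\}$. A minimizer of $q$ that splits a block would yield consecutive minimizers of $p_k$. Hence $q$ is a proper frame.

**Case 2:** $P=0$.

By (3), $p_r=0$. The negative of a copy is therefore a sum of copies, and both (5) and its negative are $g$-games.

For each block $A$, average (5) over all choices of distinct players $a_i\in A$ and $b_i\in H$. Let $q$ be minus the sum of these averages. Then $q$ is a polynomial of degree at most $D$ in the densities. As $\ell\to\infty$, its coefficients tend to those of

$$Q(y)=-\sum_A t_A^D,\qquad t_A=y_A-\rho.$$

Let $k$ be a large multiple of $3$. On a union of $k/3$ blocks we have $Q=-\gamma k$, where $\gamma>0$ depends only on $D$.

We claim that, for large $\ell$ and all $x\in\mathcal K(q)$, no critical coalition splits a block of minimal total. Suppose that this fails for infinitely many $\ell$. The totals are bounded by Lemma 2.2(2). Passing to a subsequence, we obtain a vector $h$ with $\sum_Ah_A=0$, a minimizer $y$ of

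$$\Psi(y)=Q(y)-h\cdot y\quad\text{on }[0,1]^k,$$

and a block $B$ with $h_B$ minimal and $\partial_B\Psi(y)=0$. The derivative vanishes because the density of a split block can be changed by $1/\ell$ in either direction.

The $k/3$ blocks of largest total show that $\Psi(y)\le-\gamma k$. In particular $t\ne0$. For any $A$ with $\partial_A\Psi(y)=0$, minimality requires $\partial_A^2\Psi(y)\ge0$, also on the boundary of the cube. This means that

$$(k-1)^2\,t_A^{D-2}+\sum_{A'\ne A}t_{A'}^{D-2}\le0.\tag{6}$$

For even $D$, this is already a contradiction at $A=B$.

Let $D$ be odd. Since all $t_A\ge-\rho$, inequality (6) gives $|t_B|\le\rho$. For a block with $y_A=0$, we obtain

$$\partial_A\Psi=\partial_A\Psi-\partial_B\Psi=-D(\rho^{D-1}-t_B^{D-1})-(h_A-h_B)\le0.$$

For $y_A>0$, minimality gives $\partial_A\Psi\le0$ as well. The partial derivatives sum to zero, so all of them vanish. By Euler's identity for homogeneous polynomials,

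$$-\gamma k\ge\Psi(y)=(D-1)\sum_At_A^D\ge-(D-1)\,k\max_At_A .$$

The last step uses $|t_A|\le1$ and $\sum_At_A=0$. Thus some $t_A$ is at least $\gamma/(D-1)$. This contradicts (6) if $k$ is large in terms of $D$, and the claim follows.

By the claim and Lemma 4.4, $q$ is a frame. It is proper for large $k$ and $\ell$, since $|Q|\le2$ on unions of $0$, $1$, $k-1$ or $k$ blocks.

In the remaining cases, some $p_k$ is nonnegative and nonzero. Hence $P>0$ on $(0,1)$. Let $\nu_0$ and $\nu_1$ be the orders of the zeros of $P$ at $0$ and $1$.

**Case 3:** $\nu_0=\nu_1=1$.

Here $p_k(1)>0$ and $p_k(k-1)>0$. Every nonempty proper subset of a $2k$-set meets some $k$-subset in exactly $1$ or exactly $k-1$ elements. So the first alternative holds with $\ell=2k$.

**Case 4:** $\nu:=\max\{\nu_0,\nu_1\}\ge2$.

Define

$$g^0(S)=g(S)-\sum_{i\in S}g(\{i\}),\qquad g^1(S)=g(R\setminus S)-\sum_{i\in S}g(R\setminus i).$$

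Replacing $g(S)$ by $g(R\setminus S)$ exchanges $\nu_0$ with $\nu_1$, $g^0$ with $g^1$, and $\mathcal C_3$ with $\mathcal C_4$. It preserves $\mathcal C_1$, $\mathcal C_2$ and the existence of a proper frame. So we may assume that $\nu_0=\nu$.

Then $\sum_ig(\{i\})=P'(0)=0$. Since $g\notin\mathcal C_3$, the function $g^0$ takes a negative value. Let $S_0$ be a set of least size with $g^0(S_0)<0$. Clearly $|S_0|\ge2$. If $\nu_1=\nu$, then also $\sum_ig(R\setminus i)=0$, and the same exchange allows us to assume that $g^1\ge0$ on all sets of size less than $|S_0|$. Finally we replace $g$ by $g^0$, which affects neither the $p_k$ nor $g^1$.

Take $k$ blocks of size $\ell=r$, and put $n=k\ell$. Let $F_A$ be the average of the copies that place $S_0$ inside $A$ and all other roles outside $A$. Put

$$F=\sum_AF_A,\qquad q(T)=F(T)+\Lambda\,n\,p_n(|T|),\qquad\varepsilon=\Lambda^{-1/(\nu-1)}.$$

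We choose first the integer $\Lambda$ and then $k$ sufficiently large. Implied constants depend only on $g$.

We first describe the effect of one block on $F$. Place $S_0$ in a block at random. Let $\beta_0(t)$ and $\beta_1(t)$ be the expected values of $g^0$ and $g^1$ on the set of roles that land in a given $t$-subset. For $t=|T\cap A|$, we have

$$\begin{aligned}F(T)-F(T\setminus A)&=\beta_0(t)+O(\rho+1/k),\\ F(T)-F(T\cup A)&=\beta_1(\ell-t)+O(1-\rho+1/k)\quad\text{if }\nu_1=\nu.\end{aligned}\tag{7}$$

To see this, note that the copies containing two given players from different blocks have total weight $O(1/k)$. It therefore suffices to treat $T\subseteq A$ in the first line and $T\supseteq H\setminus A$ in the second. In $F-F_A$, the copies that meet $A$ more than once also have total weight $O(1/k)$. Those that meet $A$ once contribute nothing to the first line. To the second line they contribute

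$$\Big(1-\frac t\ell\Big)\sum_{i\notin S_0}g(R\setminus i)+O(1/k)=-\Big(1-\frac t\ell\Big)\sum_{i\in S_0}g(R\setminus i)+O(1/k).$$

Adding the contribution of $F_A$ gives (7).

By the choice of $S_0$, we have $\beta_0(t)>(t/\ell)\beta_0(\ell)$ for $0<t<\ell$. In other words, $\beta_0$ lies strictly above its chord. If $\nu_1=\nu$, then either $g^1(S_0)<0$ and $\beta_1$ also lies strictly above its chord, or $\beta_1\ge0$.

Now let $x\in\mathcal K(q)$. The marginal costs of $F$ are $O(1)$, and the other term of $q$ is fully symmetric. Lemma 2.2(3) and $x(H)=0$ thus give $x_i=O(1)$. For $0<\theta<1$, (7) shows that the union of the $\lfloor\theta\varepsilon k\rfloor$ blocks of largest total has cost, and hence excess, at most

$$\theta\varepsilon k\,\big(g(S_0)+O(\theta)\big)+O(\Lambda).$$

For a small constant $\theta$, this is $-\Omega(\varepsilon k)$.

Let $T$ be critical and put $\delta=\min\{\rho,1-\rho\}$. Since $F-x$ vanishes at $\emptyset$ and $H$,

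$$n\big(\Lambda P(\rho)-O(\delta)\big)-O(\Lambda)\le e(T,x)\le-\Omega(\varepsilon k).$$

It follows that $\delta=\Omega(\varepsilon)$ and $\Lambda P(\rho)=O(\delta)$. As $P(\rho)=\Omega(\delta^\nu)$, we get $\delta=\Theta(\varepsilon)$. If $\rho>\frac12$, then $P(\rho)=\Omega(\delta^{\nu_1})$, so that $\varepsilon^{\nu_1-\nu}=O(1)$. For large $\Lambda$, this forces $\nu_1=\nu$.

Vary $t=|T\cap A|$, keeping the rest of $T$ fixed. Up to $O(\Lambda/k)$, the symmetric term of $q$ is affine in $t$ with slope $\Lambda P'(\rho)$. There are three possibilities.

- If $\rho\le\frac12$, the excess is $\beta_0(t)$ plus an affine function plus $O(\varepsilon)$. It is not minimal at an interior $t$, so $T$ does not split $A$.
- If $\rho>\frac12$ and $\beta_1$ lies strictly above its chord, the same argument applies.
- If $\rho>\frac12$ and $\beta_1\ge0$, we use $-\Lambda P'(\rho)=\Omega(\Lambda\varepsilon^{\nu-1})=\Omega(1)$. For a block $A\not\subseteq T$ with $x(A)\ge0$, we would have $e(T,x)-e(T\cup A,x)\ge\Omega(1)-O(\varepsilon)>0$, which is impossible.

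So no critical coalition splits a block of nonnegative total. By Lemma 4.4, $x=0$, and $q$ is a frame. It is proper for large $k$ because $\delta=\Omega(\varepsilon)$. □

### 4.3 Couplings

Represent a union of $m$ blocks by signs $\sigma_A=\pm1$, and put $t=\sum_A\sigma_A=2m-k$. Recall that $g$ is *constant-sum* if $g(S)+g(R\setminus S)=0$ for all $S$, that is, if $g$ is an odd function of the signs of its players.

Take a role $i$ and a set $S\subseteq R\setminus i$. Place $S$ in a block $A$ and the remaining roles other than $i$ in a block $B$. On unions of blocks, the marginal cost of $i$ takes the form

$$\varphi_{AB}=\kappa\,\sigma_A\sigma_B+\lambda\sigma_A+\lambda'\sigma_B+\text{const}.\tag{8}$$

Since $g\notin\mathcal C_2$, some choice of $(i,S)$ has $\kappa\ne0$. If $g$ is constant-sum, then always $\lambda=\lambda'=0$. If it is not, some choice has $\lambda\ne\lambda'$, because $2(\lambda-\lambda')$ is the increment of $g(S)+g(R\setminus S)$ when $i$ joins $S$.

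**Lemma 4.6** *In Cases 1, 2 and 4 there is a proper frame whose minimizers all have the same value of $t$. If $g$ is constant-sum, this value is nonzero.*

*Proof* If $g$ is constant-sum, a frame is an odd function of $t$ on unions of blocks. Since its minimum is negative, the second assertion follows.

Suppose first that $g$ is constant-sum and $D=3$. Case 4 cannot occur, because $P(1-\rho)=-P(\rho)$. On unions of blocks, $q$ is a nonzero multiple of $t(t^2-k^2)$, which is strictly convex where it is negative. So it has one minimizer or two consecutive ones. Consecutive minimizers were excluded in Case 1. In Case 2 they would require $3(t+1)^2+1=k^2$, which is impossible because $3$ divides $k$.

For all other $g$, choose a proper frame $q$ whose set $M$ of minimizing values of $t$ has least size. A *minor* of $g$ is a function of the signs obtained by assigning each role to a block. Since $\ell\ge r$, every minor is the restriction of a copy to the unions of blocks. For a function $f$ of the signs, let $\hat f(t)$ be its average over the sign vectors with sum $t$, minus the affine function of $t$ that makes the result vanish at $t=\pm k$.

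We claim that $\hat f$ is constant on $M$ for every minor $f$. Averaging a corresponding copy gives a block-symmetric $g$-game $q'$ that equals $\hat f$ on unions of blocks. Let $\eta>0$ be small and rational. By Lemma 2.2(4), at any pre-kernel point of $q+\eta q'$, all critical coalitions are minimizers of $q$. By Lemma 4.4, $q+\eta q'$ is a proper frame. Its minimizers are those of $\hat f$ on $M$, so the choice of $q$ proves the claim.

The claim extends to the linear span $L$ of the minors and the affine functions. A choice with $\kappa\ne0$ in (8) gives a minor in three variables with a nonzero cubic term.

If $g$ is not constant-sum, some minor in two variables has a nonzero quadratic term. So $L$ contains $\sigma_1\sigma_2$, and then also $\sigma_1\sigma_2\sigma_3$. Hence $t^2-k^2$ and $t(t^2-k^2)$ are constant on $M$, and $|M|=1$.

If $g$ is constant-sum, the minor in three variables has no quadratic terms, so again $\sigma_1\sigma_2\sigma_3\in L$. Now $D$ is odd and at least $5$. Identifying variables in (5) shows that $f=\prod_{i=1}^5(\sigma_i-\sigma_6)$ lies in $L$. The coefficients of degree five in its multilinear expansion sum to $-4$. Thus

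$$\hat f(t)=t(t^2-k^2)(\alpha t^2+\alpha'),\qquad\alpha\ne0.$$

On $M$, both $\hat f$ and the nonzero factor $t(t^2-k^2)$ are constant. So $t^2$ is constant, and again $|M|=1$. □

Fix two blocks $U$ and $V$ of a frame, and let $\mathcal G$ be the family of its minimizers. For $T\in\mathcal G$, let $u,v\in\{0,1\}$ indicate whether $U\subseteq T$ and $V\subseteq T$. A coalition in a larger player set is *regular* if its intersection with $H$ lies in $\mathcal G$.

**Proposition 4.7** *There is a frame with the following properties.*

1. *Either $k=2$ and $\mathcal G$ consists of all four unions of blocks, or $\mathcal G$ consists of the unions of exactly $m$ blocks, where $2\le m\le k-2$.*
2. *Let $z$ be the indicator of one player outside $H$. There are three $g$-games on $H$ and this player whose values on regular coalitions are*
$$-uv+\text{const},\qquad -zv+w(v,u),\qquad -zu+w'(v,u),$$
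*for some functions $w$ and $w'$.*

*Proof* In Case 3, let $q$ be the sum of the games $p_\ell$ on $U$ and on $V$. If $x\in\mathcal K(q)$ had $x(U)>0$, then $U$ would be the only critical coalition, contrary to Lemma 2.2(1). The same holds for $V$, so $q$ is a frame. Now place $p_\ell$ on one member of $U$, or on the outside player, together with $\ell-1$ members of $V$. The result vanishes when its two indicators agree and is positive otherwise. Up to additive terms it is a positive multiple of $-uv$ or $-zv$. The third game is obtained in the same way.

In the other cases, take the frame of Lemma 4.6. Consider a copy of $g$ on $H$ and the outside player. The sum of its images under all permutations of the blocks is an affine function of $z$ on regular coalitions. On these coalitions, therefore, the *negative* of the copy agrees with a $g$-game up to a constant. We may thus form arbitrary rational linear combinations.

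If $g$ is not constant-sum, we have $\sigma_U\sigma_V\in L$. Give role $i$ in (8) to the outside player, with $\lambda\ne\lambda'$. Then we can produce, as the coefficient of $z$,

$$\sum_{B\ne A}(\varphi_{AB}-\varphi_{BA})=(\lambda-\lambda')(k\sigma_A-t).$$

If $g$ is constant-sum, we take $\kappa\ne0$ and use instead

$$\sum_B\sigma_U\sigma_V\sigma_B=t\,\sigma_U\sigma_V,\qquad\sum_{B\ne A}\varphi_{AB}=\kappa t\,\sigma_A+\text{const},$$

where $t\ne0$. Finally, average over the permutations of the blocks other than $U$ and $V$. This makes the terms without $z$ depend only on $(v,u)$. □

### 4.4 The reduction

Fix the frame $(H,q)$ of Proposition 4.7. It depends only on $g$. Let $G=(N,E)$ be a simple graph with $N\cap H=\emptyset$. We shall compute its independence number $\alpha(G)$ from one pre-kernel element.

We build in three steps a $g$-game $J$ on $H\cup N$ whose value on regular coalitions $T\cup S$, with $S\subseteq N$, is

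$$J(T\cup S)=w_{vu}+f_{vu}(S)+a_{vu}(S).$$

First, since $g\notin\mathcal C_1$, there are roles $i,j$ and a set $S_0\subseteq R\setminus\{i,j\}$ with

$$\gamma:=\Delta_ig(S_0\cup j)-\Delta_ig(S_0)>0.$$

For every edge, take a copy that gives $i$ and $j$ to its endpoints, places $S_0$ in $V$, and places the other roles in $U$. The sum of these copies defines $f_{vu}$. Let $b$ bound its marginal costs, and define $\psi$ as in Sect. 4.1. Up to a constant and an additive function, $f_{10}(S)$ equals $\gamma|E(S)|$, where $E(S)$ is the set of edges inside $S$. So there is an explicit vector $d$ with

$$f_{10}(S)+d(S)-\psi(S)=f_{10}(\emptyset)+\gamma\big(|E(S)|-|S|\big).\tag{9}$$

The minimum of (9) is $f_{10}(\emptyset)-\gamma\alpha(G)$.

Second, for each $i\in N$, add with weight $\Theta$ a copy as in (8), with $\kappa\ne0$, on $i$, $V$ and $U$. Let $\tau_{vu}$ be the marginal cost of $i$ in this copy. Add the additive term $(W-\Theta\tau_{00})z_i$, and add the couplings $-z_iv$ and $-z_iu$ of Proposition 4.7 with the respective weights

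$$W-d_i+\Theta(\tau_{10}-\tau_{00}),\qquad W+d_i+\Theta(\tau_{11}-\tau_{10}).$$

The result is

$$a_{00}=W\mathbf1,\qquad a_{11}=-W\mathbf1,\qquad a_{10}=d,\qquad a_{01}=-d-4\kappa\Theta\mathbf1.$$

Choose an integer $\Theta$ with $4|\kappa|\Theta>2b+\max_i|d_i|$. Then $f_{01}+a_{01}-\psi$ is monotone, so its minimum is attained at $\emptyset$ or $N$. Choose an integer $W>2b$ that makes all weights nonnegative, and an integer $C\ge W$ as required in (2).

Third, add the coupling $-uv$ with an integer weight large enough that

$$w_{10}+w_{01}-w_{00}-w_{11}\ge8C.$$

Now put $c=Kq+J$, with $K$ to be chosen, and let $x\in\mathcal K(c)$. By Lemma 2.2(2), we have $|J(T\cup S)-x(S)|\le\beta$ for all $T\subseteq H$ and $S\subseteq N$, where $\beta$ is polynomial in $|N|$ and independent of $K$. Consider the Davis–Maschler reduced game on $H$, given by $\tilde q(H)=x(H)$ and

$$\tilde q(T)=\min_{S\subseteq N}\big(c(T\cup S)-x(S)\big)\qquad(\emptyset\ne T\ne H).$$

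It has the same surpluses between members of $H$ as $c$. So the restriction of $x$ lies in $\mathcal K(\tilde q)$. Moreover, $\tilde q/K$ is within $\beta/K$ of $q$.

Let $\eta$ be the gap between the two smallest distinct values of $q$. By Lemma 2.2(4), we can take $K$ to be a constant multiple of $\beta$ such that $\beta<K\eta/4$ and $|x(T)|<K\eta/4$ for all $T\subseteq H$. Then *every regular coalition has smaller excess than every irregular one*.

Let $A$ and $B$ be distinct blocks other than $U$ and $V$. The surpluses between their members are attained by regular coalitions, and exchanging $A$ and $B$ preserves the costs of such coalitions. As in Lemma 2.2(3), this gives $x(A)=x(B)=:\xi$. If $k=2$, we omit the term in $\xi$ below. The excess of a regular coalition is therefore the function (1), with $\pi=x|_N$ and

$$m_{vu}=K\min q+w_{vu}-v\,x(V)-u\,x(U)-(m-u-v)\xi.$$

Every triple $(v,u,S)$ comes from a regular coalition, and (2) holds. Condition (a) of Lemma 4.3 is Lemma 2.2(1) for a member of $V$. Conditions (b) and (c) are the pre-kernel equations between that player and the members of $U$ and $N$. Thus $\pi=\psi$, and (b) becomes

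$$w_{10}-x(V)+f_{10}(\emptyset)-\gamma\alpha(G)=w_{01}-x(U)+\min_{S\in\{\emptyset,N\}}\big(f_{01}(S)+a_{01}(S)-\psi(S)\big).$$

Hence $x(U)-x(V)$ determines $\alpha(G)$.

It remains to check the size of the instance. All weights are computable in polynomial time, are polynomially bounded, and have a common denominator that depends only on $g$. Clear this denominator and drop the additive part. This turns $c$ into a sum of polynomially many copies of $g$, and it changes the pre-kernel by a known affine map. This completes the proof of Theorem 4.1.

## 5 Minimum spanning tree games

In a *minimum spanning tree game*, the players and a root $0$ are the vertices of a complete graph with nonnegative edge weights. The cost of a coalition $S$ is the weight of a minimum spanning tree on $S\cup\{0\}$. These games are subadditive, so their kernel and pre-kernel coincide. The graph used below is modeled on the covering graphs of Faigle et al. (1997, 1998). Lemma 4.3 lets us control its whole kernel.

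**Theorem 5.1** *It is NP-hard to find an element in the kernel of a minimum spanning tree game, even with polynomially bounded integer weights.*

*Proof* Let $G=(N,E)$ be a simple graph with $n$ vertices, and put

$$b=2n,\quad W=4n+2,\quad C=nW+2|E|,\quad d_i=1-\tfrac12\deg(i).$$

The players form four layers: $\{\mathsf v\}$, $\{\mathsf u\}$, $N$ and $E$. Their links to lower layers and to the root have the following base weights.

| Player | Links and base weights |
|---|---|
| $\mathsf v$ | root: $0$ |
| $\mathsf u$ | $\mathsf v$: $0$; root: $8C$ |
| $i\in N$ | $\mathsf u$: $0$; $\mathsf v$: $W+d_i$; root: $2W$ |
| $j\in E$ | either endpoint of $j$: $0$; root: $2$ |

Add $9Ct$ to the links listed for layer $t$, and give all unlisted links weight $45C$. Kruskal's algorithm then treats the layers in order, and it attaches each member of a coalition by its cheapest available link in the table. After subtracting an additive game, the cost of a coalition is the sum of the base weights of these links.

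Let $x$ be a pre-kernel element of this game. Lemma 2.2(2) gives $0\le x_j\le2$ for $j\in E$. Let $v$ and $u$ be the indicators of $\mathsf v$ and $\mathsf u$. Fix $v$, $u$ and $S\subseteq N$, and minimize the excess over the choice of the players from $E$. The result has the form (1), with

$$f_{vu}(S)=-\sum_{j\in E:\ j\cap S\ne\emptyset}x_j,\qquad m_{vu}=8C\,u(1-v)-vx_{\mathsf v}-ux_{\mathsf u},$$

$$a_{00}=W\mathbf1,\qquad a_{11}=a_{01}=-W\mathbf1,\qquad a_{10}=d,\qquad\pi_i=x_i-W.$$

Assumption (2) holds, and (a)–(c) follow as before. Let $e^*$ be the minimum of $\Phi$. By Lemma 4.3, all triples other than $(0,0,\emptyset)$ and $(1,1,N)$ have value at least $e^*+2$. For $j\in E$, it follows that

$$s_{j\mathsf v}(x)=e^*+2-x_j,\qquad s_{\mathsf vj}(x)=e^*+x_j.$$

So $x_j=1$, and Lemma 4.3 gives $\pi_i=-\frac12\deg(i)$.

Now $\Phi(1,0,S)+x_{\mathsf v}$ equals $|S|$ minus the number of edges covered by $S$. Its minimum is $\tau(G)-|E|$, where $\tau(G)$ is the vertex cover number. The function $\Phi(0,1,S)$ is minimal at $S=N$, with value $8C-x_{\mathsf u}-nW$. Condition (b) therefore reads

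$$\tau(G)=x_{\mathsf v}-x_{\mathsf u}+8C-nW+|E|.$$

Doubling all weights makes them integers. □
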